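# Age of Information and Throughput with Mutually Hidden Secondary Nodes and Noisy Sensing: A Tight Law in the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a shared access network in which a primary node with Bernoulli arrivals and a first-come first-served queue coexists with $N$ saturated secondary nodes. The secondary nodes share a clock and interfere with the primary link. They suffer no interference themselves and cannot hear one another. When silent, each obtains its own noisy binary reading of the primary activity.

Assume that the primary node transmits whenever it is backlogged, and that the secondary nodes together can destabilize it. We prove that the least average age of information compatible with a per-node throughput within $\varepsilon$ of the maximum has order
$$\min\Big\{\frac1\varepsilon,\ \sqrt{\frac{\log(N/\varepsilon)}{\varepsilon}}\Big\}$$
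as $\varepsilon\to0$, uniformly in $N$. The lower bound covers all access rules, with unlimited memory and common randomness. If also $\varepsilon\log N\to\infty$, a fixed schedule that ignores the sensors is asymptotically optimal, including the leading constant.

## I. Introduction

Secondary users may use a licensed channel only as long as the primary user remains well served. When many of them can disturb the same primary receiver, they have to fall silent together. Spectrum sensing is the usual way to choose these moments, but sensing errors make different nodes choose differently.

Kosta, Pappas, Ephremides and Angelakis [1] proposed to protect the primary node through its age of information (AoI) [2]. They derived its average AoI when $N$ secondary nodes use a fixed access probability. They then studied numerically the minimum age under a throughput requirement, the maximum throughput under an age constraint, and the number of nodes that can be served. We ask how far these optima can be improved by a clock, memory and imperfect sensing. We treat the case of full spatial reuse, where only the primary link limits the secondary throughput.

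Earlier work on adaptive access provides a single view of the primary state. In [3], all secondary nodes adapt to the true primary queue size. The policies in [4], [5] involve AoI and are designed for one secondary user. For a controller that observes the queue, the square-root tradeoff between delay and efficiency goes back to Berry and Gallager [6]. In the pricing version of that problem, two rates come within a logarithmic factor of the optimal order [7], and a fully state-dependent rule avoids this factor [8]. To our knowledge, no tight tradeoff was known when $N$ separate controllers must act together on independent noisy observations.

Several ideas below have antecedents. The difficulty of agreeing from noisy copies of one source is the theme of [9], [10], and a logarithmic cost of noise appears for beeping networks in [11]. Our single-node change of measure is in the spirit of lower bounds for quickest detection [12]. Restoring a drifting stock by rare large interventions is the idea of Miller and Orr [13].

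### A. Contribution

In the model of Section II, a fixed access probability gives each node throughput $O(1/N)$, while the supremum $R^*$ over all schemes stays bounded away from zero. We determine the age needed to come within a small $\varepsilon$ of $R^*$.

- For a primary node that transmits whenever it is backlogged, the optimal age has the order given in the abstract (Theorem 1).
- Sensing improves the order of the age if $\varepsilon\log N\to0$. If $\varepsilon\log N\to\infty$, it does not improve even the leading constant, and this remains true if the primary node may idle in order to signal (Theorem 2).

The main step of the lower bound shows that, in a large network that wastes few slots, the slots available to the primary node are determined far in advance. The matching protocol lets the secondary nodes hold a unanimous vote through their effect on the primary queue.

## II. System Model

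### A. Network Model

Time is slotted. A status update arrives at the primary node in slot $t$ if $A_t=1$, where the $A_t$ are i.i.d. Bernoulli($\lambda$). Updates are served in order of arrival and are never dropped. Let $Q_t$ be the queue size at the start of slot $t$, with $Q_0=0$. A slot is *empty* if $Q_t=0$.

Let $U_t$ indicate that the primary node transmits. The node is *persistent* if $U_t=1\{Q_t>0\}$, which is the choice found optimal in [1]. It is *unrestricted* if it may choose any $U_t\le1\{Q_t>0\}$ from the entire past.

Let $n_t$ be the number of secondary nodes that transmit in slot $t$. The action of a secondary node is any function of the time, its own past readings, and common and private random seeds. Secondary nodes hear neither one another nor the acknowledgments of the primary link.

### B. Physical layer model

Under Rayleigh fading with equal mean interference powers, formula (1) of [1] gives the primary link a success probability $p(1-b)^{n_t}$. We allow $0<\lambda<p\le1$ and $0<b\le1$, where $b=1$ is the collision channel. With $G_t$ i.i.d. uniform on $[0,1]$, write
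$$Z_t=1\{G_t\le p(1-b)^{n_t}\},\qquad D_t=U_tZ_t,\qquad Q_{t+1}=Q_t-D_t+A_t .$$
The delivery probability in slot $t$ is $m_t=U_t\,p(1-b)^{n_t}$. We assume throughout that
$$p_N:=p(1-b)^N<\lambda. \tag{1}$$
Since $p_N$ is nonincreasing, $\lambda-p_N$ is bounded away from zero over all such $N$.

Every secondary transmission succeeds. This is the limit of the same formula for short secondary links, and it differs from the symmetric geometry evaluated in [1].

A node $i$ that is silent in slot $t$ reads $Y_{it}=Y_{it}^{U_t}$. Here the $Y^u_{it}$ are independent Bernoulli($w_u$) variables with $0<w_0<w_1<1$. A transmitting node reads nothing. Arrivals, fading, sensing noise and seeds are independent. The likelihood ratio of one reading lies in $[1/\Lambda,\Lambda]$, where
$$\Lambda=\max\Big\{\frac{w_1}{w_0},\frac{1-w_0}{1-w_1}\Big\}.$$

### C. Considered metrics

Let $\Delta_t$ be $t$ minus the arrival slot of the newest update delivered before slot $t$. The average age, average queue size and per-node throughput are
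$$\Delta=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\Delta_t,\qquad \bar Q=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb EQ_t,\qquad R=\liminf_{T\to\infty}\frac1T\sum_{t<T}\frac{\mathbb En_t}{N}.$$

The letters $c,C$ denote positive constants that depend only on $\lambda,p,b,w_0,w_1$ and may change from line to line. "Small $\varepsilon$" means smaller than such a constant. Logarithms are natural, and $\sigma^2=\lambda(2-\lambda-p)$.

## III. Age of Information Formulation

The age formula of [1] needs a constant service rate. We replace it by a relation valid for every scheme. We use Kingman's bound [14]: a random walk started at zero, whose i.i.d. steps have mean $-a<0$ and variance $v$, has expected supremum at most $v/(2a)$. To fix the initial age, extend the arrivals to negative times and regard those updates as delivered.

**Lemma 1.** For every scheme and every $\alpha\in(0,1)$,
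$$(1-\alpha)(\bar Q+1)-\frac1{2\alpha}\le\lambda\Delta\le(1+\alpha)(\bar Q+1)+\frac1{2\alpha}.$$

*Proof.* Let $a_k$ be the distance from $t$ back to the $k$th most recent arrival before $t$. Service in order of arrival gives $\Delta_t=a_{Q_t+1}$. The sequence $\lambda a_k-k$ is a centered random walk with step variance $1-\lambda$. For either sign,
$$\pm(\lambda\Delta_t-Q_t-1)\le\alpha(Q_t+1)+\sup_{k\ge0}\{\pm(\lambda a_k-k)-\alpha k\}.$$
Apply Kingman's bound and average over $t$. ∎

Thus $\Delta$ and $\bar Q$ are finite together, and $\lambda\Delta/\bar Q\to1$ when either tends to infinity. It suffices to study $\bar Q$.

## IV. Network Performance Analysis

We first express the throughput gap as an average loss per slot. We then prove two lower bounds on $\bar Q$ and analyze two schemes that attain them.

### A. Primary service rate and throughput loss

Call a slot *clean* if $U_t=1$ and $n_t=0$. Define
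$$\kappa_t=\Big(1-\frac{n_t}N\Big)1\{t\text{ is not clean}\},\qquad \omega_t=p\Big(1-\frac{n_t}N\Big)+p_N\frac{n_t}N-m_t,\qquad R^*=\frac{p-\lambda}{p-p_N}.$$

**Lemma 2.** We have $\omega_t\ge pb^2\kappa_t$. If $\bar Q<\infty$, then
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\omega_t=(p-p_N)(R^*-R). \tag{2}$$

*Proof.* The inequality is immediate if $U_t=0$ or $n_t\in\{0,N\}$. For $U_t=1$, $\omega_t$ is a concave function of $n_t$ that vanishes at $N$. Its value at $n_t=1$ is
$$\frac{pb}N\sum_{j=0}^{N-1}\big(1-(1-b)^j\big)\ge pb^2\,\frac{N-1}N .$$
Concavity gives the inequality for $1\le n_t\le N$.

Since $|Q_{t+1}-Q_t|\le1$, finiteness of $\bar Q$ implies $\mathbb EQ_T=O(\sqrt T)$. Then (2) follows from $\sum_{t<T}\mathbb Em_t=\lambda T-\mathbb EQ_T$. ∎

Every scheme with finite age therefore has $R\le R^*$. Note that $R^*\ge1-\lambda/p$. With a fixed access probability $q_s$, stability requires $p(1-bq_s)^N>\lambda$, so that $R=q_s<\log(p/\lambda)/(bN)$.

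Call a scheme *$\varepsilon$-efficient* if $\bar Q<\infty$ and $R\ge R^*-\varepsilon$. We examine such a scheme on a window that starts at an independent uniform slot $s\in\{0,\dots,T-1\}$. Given an integer $\tau$ and $\theta\in(0,b/2]$, we take $T$ so large that
$$\mathbb EQ_{s+j}\le\bar Q+1,\qquad \mathbb E\omega_{s+j}\le(1+\theta)p\varepsilon\qquad(0\le j\le2\tau), \tag{3}$$
and that the laws of these $Q_{s+j}$ are within $\varepsilon$ of one another in total variation. Unless stated otherwise, $\theta=b/2$. Let $\mathcal F_s$ be generated by $s$, all seeds, and the history before slot $s$.

We also use the standard bound
$$\max_k\mathbb P[\mathrm{Bin}(\tau,\lambda)=k]\le C/\sqrt\tau. \tag{4}$$

### B. Lower bound from the observations of one node

**Proposition 1.** For small $\varepsilon$, every $\varepsilon$-efficient scheme with a persistent primary node has $\bar Q\ge c\sqrt{\log(1/\varepsilon)/\varepsilon}$. If the secondary nodes ignore their readings, then $\bar Q\ge c/\varepsilon$.

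*Proof.* Use the window $[s,s+2\tau)$ and an independent uniformly chosen node $i$. Let $Z^i_t=1\{G_t\le p\}$ if $i$ is silent, and $Z^i_t=1\{G_t\le p_N\}$ otherwise. This is the service that would result if all nodes copied $i$.

Average $|Z^i_t-D_t|$ over $i$ and $G_t$. If $U_t=0$, the result is $\omega_t$. If $U_t=1$, it is
$$2(1-n_t/N)(p-m_t)-\omega_t\le2p\kappa_t .$$
In both cases it is at most $2\omega_t/b^2$.

Put $x=100\varepsilon\tau/b^2$ and $y=10(\bar Q+1)$. Let $E$ be the event that

- node $i$ is silent in at most $x$ slots of the window with $U_t=0$;
- the sum of $|Z_t^i-D_t|$ over the window is at most $x$;
- $Q_{s+\tau}\le y$ and $Q_{s+2\tau}\le y$.

By Lemma 2, (3) and Markov's inequality, $\mathbb P[E]\ge1/2$. On $E$, the process $S_t=Q_s+\sum_{u=s}^{t-1}(A_u-Z_u^i)$ stays within $x$ of $Q_t$. Split $E$ into $E_1$, where the second half of the window contains an empty slot, and the remainder $E_2$.

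Let $\mathbb P'$ be the law of the system when the readings of node $i$ in the window are Bernoulli($w_1$) regardless of $U_t$. Comparing likelihoods of the readings actually taken gives $\mathbb P[E_1]\le\Lambda^x\mathbb P'[E_1]$. Under $\mathbb P'$, the sequence $Z^i$ is independent of the arrivals in the window. The minimum of $S_t$ over the second half is therefore the number of arrivals in the first half plus an independent variable. On $E_1$ this minimum lies in $[-x,x]$, so (4) gives
$$\mathbb P[E_1]\le C\Lambda^x(x+1)/\sqrt\tau .$$

Now make the same change of law in the second half only. On $E_2$ persistence gives $U_t=1$ throughout that half, so the probability of $E_2$ is unchanged. Under the new law, $S_{s+2\tau}-S_{s+\tau}$ is a $\mathrm{Bin}(\tau,\lambda)$ variable minus an independent one. On $E_2$ its absolute value is at most $x+y$. Hence
$$\mathbb P[E_2]\le C(x+y+1)/\sqrt\tau. \tag{5}$$

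Choose $\tau=\lfloor b^2\log(1/\varepsilon)/(400\,\varepsilon\log\Lambda)\rfloor$. Then $\Lambda^x\le\varepsilon^{-1/4}$, and $\Lambda^x(x+1)/\sqrt\tau\to0$ as $\varepsilon\to0$. Since $\mathbb P[E]\ge1/2$, we get $y\ge c\sqrt\tau$.

If the readings are ignored, no change of law is needed and (5) holds for all of $E$. Taking $\tau=\lfloor c_0\varepsilon^{-2}\rfloor$ with a small constant $c_0$ gives the second claim. ∎

### C. Lower bound from agreement among the nodes

In this subsection the primary node is unrestricted and the window is $[s,s+\tau)$. Call a slot *sparse* if $n_t\le\sqrt N$ and *dense* if $n_t\ge\theta N$. The *cost* of the window is $\sum_t\kappa_t$. Put
$$z=\frac{\theta\log N}{16\log\Lambda}.$$

**Lemma 3.** Let $N$ be large enough in terms of $\theta$, and let $\tau\le N^{1/4}$. There is an $\mathcal F_s$-measurable set $\mathcal O$ of slots with the following property. Except on an event of probability at most $(6/7)^\tau$, if the cost is at most $z$, then $\mathcal O$ contains every sparse slot and no dense slot.

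*Proof.* Condition on $\mathcal F_s$. For a fixed $u\in\{0,1\}^\tau$, run the secondary nodes on the readings $Y^{u_t}_{it}$, as if the primary activity were $u$. In this run the nodes are independent. The true trajectory is the run with $u=U$.

A *pattern* is a triple $(u,\mathcal S,\mathcal D)$, where $\mathcal S$ and $\mathcal D$ are disjoint sets of slots. It *occurs* if the run with activity $u$ has sparse set $\mathcal S$, dense set $\mathcal D$ and cost at most $z$. It is *plausible* if it occurs with probability at least $7^{-\tau}$. There are $6^\tau$ patterns, so the probability that some implausible pattern occurs is at most $(6/7)^\tau$.

Let $\mathcal O$ be the union of the sparse sets of all plausible patterns. It remains to show that $\mathcal S\cap\mathcal D'=\emptyset$ for any two plausible patterns $(u,\mathcal S,\mathcal D)$ and $(u',\mathcal S',\mathcal D')$.

Suppose not, and let $t$ be the first slot of $(\mathcal S\cap\mathcal D')\cup(\mathcal S'\cap\mathcal D)$. By symmetry, assume $t\in\mathcal S\cap\mathcal D'$. Let $B_i$ be the set of reading records before $t$ under which node $i$ transmits at $t$, after having been silent in at most $4z/\theta$ slots where $u$ and $u'$ differ.

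*Many nodes have a record in $B_i$ when the second pattern occurs.* At least $\theta N$ nodes then transmit at $t$. By the cost bound, at least $\theta N/2$ of them were silent in at most $2z/\theta$ slots that are not clean in this run.

Consider next a clean slot $r<t$ of this run with $u_r\ne u'_r$. It has $u_r=0$ and $r\in\mathcal S'$, so $r\notin\mathcal D$ by the choice of $t$. There are at most $2z$ slots with $u_r=0$ and $r\notin\mathcal D$, because each adds at least $1/2$ to the cost whenever the first pattern occurs. Since $2z/\theta+2z\le4z/\theta$, at least $\theta N/2$ nodes have a record in $B_i$.

*Too many of them transmit under $u$ as well.* For large $N$ we have $e^{-\theta^2N/8}<7^{-\tau}$. Hoeffding's inequality and plausibility of the second pattern therefore give
$$\sum_i\mathbb P_{u'}[B_i]\ge\theta N/4 .$$
The probability of a record is a product over the slots in which the node is silent. Hence
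$$\mathbb P_u[B_i]\ge\Lambda^{-4z/\theta}\,\mathbb P_{u'}[B_i]=N^{-1/4}\,\mathbb P_{u'}[B_i].$$
In the run with activity $u$, the mean of $n_t$ is thus at least $\theta N^{3/4}/4\ge2\sqrt N$. By the Chernoff bound, $t$ is sparse in that run with probability at most $e^{-\sqrt N/4}<7^{-\tau}$. This contradicts plausibility of the first pattern. ∎

**Proposition 2.** Consider $\varepsilon$-efficient schemes with an unrestricted primary node.

(a) If $\varepsilon$ is small and $N\ge\varepsilon^{-8}$, then $\bar Q\ge c\min\{1/\varepsilon,\sqrt{(\log N)/\varepsilon}\}$.

(b) If $\varepsilon\to0$ and $\varepsilon\log N\to\infty$, then $\liminf\varepsilon\bar Q\ge\sigma^2/(2p)$.

*Proof.* With $\mathcal O$ from Lemma 3, put
$$O_t=1\{t\in\mathcal O\},\qquad Z^\circ_t=O_t1\{G_t\le p\},\qquad W_t=O_t1\{n_t<\theta N\}\big(1\{G_t\le p\}-D_t\big).$$
Then $W_t\ge0$. If $n_t<\theta N$, we have
$$p-m_t-\omega_t=(p-p_N)\frac{n_t}{N}\le\frac{\theta}{b}\,(p-m_t),$$
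because $p-m_t\ge pb$ whenever $n_t\ge1$. By (3),
$$\mathbb EW_t\le p_\theta\,\varepsilon,\qquad p_\theta:=\frac{(1+\theta)p}{1-\theta/b}\le3. \tag{6}$$

Suppose that $\mathcal O$ contains all sparse slots and no dense slot, and that deliveries occur only in sparse slots. Then throughout the window
$$Q_{t+1}-Q_t=A_t-Z_t^\circ+W_t. \tag{7}$$
By Lemmas 2 and 3 and Markov's inequality, (7) fails with probability at most
$$(6/7)^\tau+\tau(1-b)^{\sqrt N}+\frac{2\varepsilon\tau}{b^2z}. \tag{8}$$

(a) Take $\tau=\lfloor c_0\min\{\varepsilon^{-2},\varepsilon^{-1}\log N\}\rfloor$ with a small constant $c_0\le1$. Then $\tau\le N^{1/4}$, and (8) is at most $1/4$ for small $\varepsilon$.

The arrivals in the window are independent of $Z^\circ$. By (4), there is a constant $c_1$, not depending on $c_0$, such that $|\sum_t(A_t-Z^\circ_t)|\ge c_1\sqrt\tau$ with probability at least $3/4$. So with probability at least $1/2$,
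$$Q_s+Q_{s+\tau}+\sum_tW_t\ge c_1\sqrt\tau .$$
Taking expectations and using $\varepsilon\tau\le\sqrt{c_0\tau}$ gives
$$2(\bar Q+1)+3\sqrt{c_0\tau}\ge c_1\sqrt\tau/2 .$$
This proves (a) if $c_0$ is small enough.

(b) Suppose that $\varepsilon\bar Q\to M<\infty$ along a subsequence. Fix $\theta$, $h>0$ and an integer $J$. Let $n=\lfloor h/\varepsilon^2\rfloor$ and $\tau=Jn$. Since $\varepsilon\log N\to\infty$, Lemma 3 eventually applies and (8) tends to zero.

For $0\le j\le J$, let $\sum^{(j)}$ denote summation over the last $jn$ slots of the window. Put
$$q_j=\varepsilon Q_{s+\tau-jn},\qquad d_j=\varepsilon{\sum}^{(j)}(\lambda-pO_t),\qquad v_j=\varepsilon{\sum}^{(j)}W_t,$$
$$\zeta_j=\varepsilon{\sum}^{(j)}(A_t-\lambda-Z_t^\circ+pO_t).$$
By (7), with probability tending to one,
$$q_0-q_j=\zeta_j+d_j+v_j\qquad(0\le j\le J). \tag{9}$$

The vectors $q,\zeta,v$ are bounded in $L^1$, so $d$ is tight. Hence, in each block of $n$ slots, the fraction that belongs to $\mathcal O$ tends to $\lambda/p$ in probability. Given $\mathcal F_s$, the vector $d$ is fixed and the summands of $\zeta$ are independent, centered and bounded. The conditional variance of each increment of $\zeta$ tends in probability to
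$$h\big[\lambda(1-\lambda)+\lambda(1-p)\big]=h\sigma^2 .$$

Pass to a weak subsequential limit of $(q,d,v,\zeta)$. It satisfies (9). By the central limit theorem applied conditionally on $\mathcal F_s$, the limit $\zeta$ is independent of $d$ and is distributed as $(\sigma B_{jh})_j$, where $B$ is a standard Brownian motion.

The limits $q_j$ are nonnegative and identically distributed. By Fatou's lemma their mean is at most $M$, and by (6) also $\mathbb Ev_j\le p_\theta jh$. Taking expectations in (9) gives $\mathbb Ed_j\ge-p_\theta jh$. Equation (9) also gives $q_0\ge\max_j(\zeta_j+d_j)$. Jensen's inequality, applied to the average over $d$, now yields
$$M\ge\mathbb E\max_{0\le j\le J}(\sigma B_{jh}-p_\theta jh).$$
Let $J\to\infty$, then $h\to0$, then $\theta\to0$. The right side tends to $\mathbb E\sup_{t\ge0}(\sigma B_t-pt)=\sigma^2/(2p)$. ∎

### D. A schedule without sensing

In both constructions the primary node is persistent. A *base schedule* marks some slots as *quiet*. Nodes that follow it are silent in quiet slots and transmit in all others. Let $\mu_t=p$ in quiet slots and $\mu_t=p_N$ otherwise. For a margin $\delta>0$, define
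$$e_t=\sum_{u<t}(\mu_u-\lambda-\delta),\qquad \hat Z_t=1\{G_t\le\mu_t\},\qquad \xi_t=A_t-\lambda-\hat Z_t+\mu_t .$$
The $\xi_t$ are independent and centered. Each has range of length at most 2 and variance between $\lambda(1-\lambda)$ and $1/2$.

**Proposition 3.** For small $\varepsilon$, there is an $\varepsilon$-efficient scheme that ignores the readings and has
$$\bar Q\le\frac{\sigma^2+p_N}{2(p-p_N)\varepsilon}+6 .$$

*Proof.* Take $\delta=(p-p_N)\varepsilon$ and make slot $t$ quiet if and only if $e_t\le0$. Then $|e_t|\le1$ and $R=R^*-\varepsilon$.

Let $V_t=Q_t+e_t$ and $I_t=\hat Z_t1\{Q_t=0\}$. Then $V_{t+1}=V_t+\xi_t-\delta+I_t$, and $V_t\le1$ when $I_t=1$. Therefore
$$\mathbb EV_{t+1}^2-\mathbb EV_t^2\le-2\delta\,\mathbb EV_t+\operatorname{Var}\xi_t+\delta^2+7\,\mathbb EI_t .$$
Sum over $t<T$, and use $\sum_{t<T}\mathbb EI_t=\delta T+\mathbb EV_T$ and $V_T^2-7V_T\ge-13$. Since $\mu_t(1-\mu_t)\le\mu_t(1-p)+p_N$, the long-run average of $\operatorname{Var}\xi_t$ is at most $\sigma^2+\delta+p_N$. Dividing by $2\delta T$ and using $Q_t\le V_t+1$ gives the bound. ∎

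### E. A protocol with sensing

The schedule above loses throughput because the queue, once empty, stays near zero for a long time. The next protocol detects this state and refills the queue with a long secondary burst. All nodes must start the burst together, even when the evidence is borderline.

Let $p'=\max\{\lambda,p(1-b)\}$, so that $p'<p$. Put
$$\iota=1-\frac\lambda p,\qquad \iota'=1-\frac\lambda{p'},\qquad \gamma=\frac{\lambda(\iota-\iota')}{10}.$$
For large constants $K_0$ and $K$, to be chosen in this order, let
$$\ell=\lceil K_0\log(N/\varepsilon)\rceil,\qquad F=2\lfloor\gamma^2\ell^2/16\rfloor,\qquad H=\lceil K\sqrt{\ell/\varepsilon}\,\rceil,\qquad\delta=1/H .$$
We use the protocol only when $\ell\le1/\varepsilon$. Then $K\ell\le H\le2K/\varepsilon$.

Time is divided into frames of $F$ slots. The last $2\ell$ slots of a frame form its *probe*, which consists of a *listening stage* and a *confirmation stage* of $\ell$ slots each. In the base schedule the listening stage is quiet and the confirmation stage is not. Any other slot is quiet if and only if $e_t\le0$.

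After a probe, $e_t$ returns to $[-1,1]$ within $C\ell$ slots. For small $\varepsilon$, it follows that $|e_t|\le\ell+1$ always, and that $|e_t|\le1$ at the start of each probe and in the $F/2$ slots before it.

A node that is silent during a stage estimates the fraction of empty slots in it by the average of $(w_1-Y_{it})/(w_1-w_0)$. The estimate is *high* if it is at least $(\iota+\iota')/2$. Each node follows the base schedule, with two exceptions.

1. If it is not in a burst at the start of the probe, and its estimate for the listening stage is high, it *votes* by staying silent during the confirmation stage.
2. If it votes, and its estimate for the confirmation stage is also high, it raises an *alarm*. It then transmits in each of the next $H$ slots, which form its *burst*.

Call a frame *regular* if the average above is within $\gamma$ of the true fraction for every node and both stages, whether or not the node takes the readings, and if
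$$\Big|Q_t-Q_r-\sum_{u=r}^{t-1}(\lambda-m_u)\Big|\le\gamma\ell \tag{10}$$
for every interval $[r,t)$ in the probe. Otherwise the frame is *faulty*. By Azuma's inequality, given the history before the frame, it is faulty with probability at most $C(N+\ell^2)e^{-c\ell}$. Choose $K_0$ so that this is at most $\eta:=\varepsilon^4$.

**Lemma 4.** For small $\varepsilon$, the following hold in a regular frame.

(i) A node votes only if the listening stage contains an empty slot.

(ii) Either all nodes raise an alarm or none does.

(iii) If the probe starts with no node in a burst and at most $\gamma\ell$ queued updates, then all nodes raise an alarm.

*Proof.* A stage without empty slots gives estimates of at most $\gamma$, which are not high. This proves (i).

Consider a stage in which all nodes are silent and the initial queue is at most $2\gamma\ell$. If a fraction $f$ of its slots is empty, (10) gives $0\le3\gamma+\lambda-p(1-f)$. Every estimate is then at least $\iota-4\gamma/\lambda$, which is high. In particular, all nodes vote under the hypothesis of (iii).

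Suppose that all nodes vote. All are then silent in both stages, and the listening stage contains an empty slot. Applying (10) from the last such slot shows that the confirmation stage starts with a queue of at most $1+\gamma\ell\le2\gamma\ell$. By the previous paragraph, all nodes raise an alarm. This proves (iii).

Suppose instead that some node does not vote. It transmits throughout the confirmation stage, so $m_u\le p'U_u$ there. If this stage has no empty slot, no estimate is high. Otherwise, let its last empty slot be preceded within the stage by $j$ slots, of which $k$ are empty. By (10),
$$0\ge\lambda j-p'(j-k)-\gamma\ell,$$
so $k\le(\iota'+\gamma/\lambda)\ell$. Every estimate is at most $(k+1)/\ell+\gamma\le\iota'+3\gamma/\lambda$, which is not high. This proves (ii). ∎

**Proposition 4.** For a large enough constant $K$, and small $\varepsilon$ with $\ell\le1/\varepsilon$, the protocol is $\varepsilon$-efficient and has $\bar Q\le CH$.

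*Proof.* The constants $c,C$ in this proof do not depend on $K$. We have $Z_t\ge\hat Z_t$ when no node is in a burst, and $Z_t\le\hat Z_t$ outside the confirmation stages. Also,
$$\sum_{u=r}^{t-1}(A_u-\hat Z_u)=\sum_{u=r}^{t-1}\xi_u-\delta(t-r)-(e_t-e_r). \tag{11}$$

*Step 1: the mean queue.* Let $r\le t$ be the last time with $Q_r=0$. Then $Q_t\le1+\sum_{u=r}^{t-1}(A_u-Z_u)$. By Lemma 4(i), a burst that starts in $(r+2\ell,t]$ comes from a faulty frame. Earlier bursts cover at most $2\ell+H$ slots of $[r,t)$. Let $f_n$ be the number of faulty frames that end in the last $n$ slots. By (11),
$$Q_t\le CH+\max_n\Big(\sum_{u=t-n}^{t-1}\xi_u-\frac{\delta n}2\Big)+\max_n\Big(Hf_n-\frac{\delta n}2\Big).$$

Hoeffding's lemma gives $\mathbb Ee^{\delta\xi_u}\le e^{\delta^2/2}$. By the maximal inequality for supermartingales, the first maximum exceeds $x$ with probability at most $e^{-\delta x}$, so its mean is at most $H$.

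The faults can be coupled below i.i.d. Bernoulli($\eta$) variables, one for each slot. Since $H^2\eta\le1/4$ for small $\varepsilon$, Kingman's bound shows that the second maximum has mean at most $2H^3\eta\le H$. Thus $\mathbb EQ_t\le CH$ for all $t$.

*Step 2: empty slots lead to alarms.* Call a frame *low* if it contains an empty slot. Call an alarm in a regular frame *sound*, and likewise its burst. Among the first $M$ frames, let $g$ be the expected number of low frames and $a$ the expected number of frames with a sound alarm. We claim that
$$g\le C(a+H\eta M+1). \tag{12}$$

During a sound burst all nodes transmit. By (1) and Hoeffding's inequality, the queue is empty after $j$ of its slots with probability at most $e^{-cj}$. The expected number of empty slots in which some node is in a burst is therefore at most $Ca+H\eta M$.

It remains to count the frames that have an empty slot with no node in a burst. Let $r$ be the first such slot in frame $k$, and condition on the history before it. Let $t$ be the start of the probe of frame $k+1$, so that $F/2\le t-r\le2F$. With $\Xi_n=\sum_{u=t-n}^{t-1}\xi_u$, consider the three events
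$$\max_{n\le F/2}\Xi_n\le\frac{\gamma\ell}2,\qquad \Xi_{F/2}\le-2\ell,\qquad \max_{F/2\le n\le t-r}(\Xi_n-\Xi_{F/2})\le\frac{\gamma\ell}2 .$$
The first and third have probability at least $1/2$ each, by Kolmogorov's inequality. The second has probability at least $c$, by the Berry–Esseen theorem, because $\operatorname{Var}\Xi_{F/2}\ge c\ell^2$. All three are decreasing in the independent variables $\xi_u$. By Harris's inequality, they hold together with probability at least $c$.

Suppose that they hold and that no node raises an alarm in frame $k$. There is then no burst in $[r,t]$. Apply (11) from the last empty slot, together with the bounds on $e$. This gives $Q_t\le\gamma\ell/2+3\le\gamma\ell$. By Lemma 4(iii), frame $k+1$ is faulty or has a sound alarm.

So with conditional probability at least $c$, frame $k$ or frame $k+1$ is faulty or has a sound alarm. Summing over $k$ proves (12).

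*Step 3: alarms are rare.* The expected number of deliveries in the first $M$ frames is at least $\lambda MF-CH$, by Step 1. The base schedule offers a total success probability of at most $(\lambda+\delta)MF+\ell+1$. Votes occur only in low or faulty frames, so they add at most $\ell(g+\eta M)$ in expectation.

Sound bursts are disjoint, and all but at most one end within the $M$ frames. Each of those removes at least $(\lambda-p_N)H-2\ell-2\ge cH$, provided that $K$ is large. Therefore
$$cHa\le MF/H+\ell(g+\eta M)+CH .$$
Insert (12). Since $\ell\le H/K$, the resulting term $C\ell a$ is absorbed on the left for large $K$. Solving for $a$ and using (12) again gives
$$g\le C\big(MF/H^2+H\eta M+1\big). \tag{13}$$

*Step 4: the throughput.* From the definition of $\omega_t$,
$$\mathbb E\omega_t\le\mathbb P[0<n_t<N]+\mathbb P[Q_t=0,\ Z_t=1].$$
By Lemma 4, the nodes act differently only in the confirmation stage of a low or faulty frame, or in the $H$ slots after a faulty frame. The first term thus sums to at most $\ell g+2H\eta M$.

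For the second term, let $r$ and $t$ be the first and last empty slots of a low frame. The number of its slots with $Q_u=0$ and $Z_u=1$ equals
$$Q_{t+1}+\sum_{u=r}^t(Z_u-A_u).$$
We have $Q_{t+1}\le1$ and $\delta F\le\ell$. By (11), this number is at most
$$C\ell+\max_{n\le F}\Big|\sum_{u=r}^{r+n-1}\xi_u\Big| .$$
Given the history before $r$, its mean is at most $C\ell$, by Doob's inequality. The second term therefore sums to at most $C\ell g$.

Divide by $MF$, use (13), and let $M\to\infty$. The long-run average of $\mathbb E\omega_t$ is at most
$$C\ell/H^2+CH\eta\le C\varepsilon/K^2+CK\varepsilon^3 .$$
For large $K$ and then small $\varepsilon$, this is below $pb\,\varepsilon\le(p-p_N)\varepsilon$. By (2), $R\ge R^*-\varepsilon$. ∎

## V. Optimization Formulation

We now return to the two problems of [1], with the optimization extended to all schemes of Section II.

### A. Minimum age under a throughput requirement

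Let $\Delta^*(N,\varepsilon)$ be the infimum of $\Delta$ subject to $R\ge R^*-\varepsilon$, with a persistent primary node. Let $\Delta^\circ(N,\varepsilon)\le\Delta^*(N,\varepsilon)$ be the same infimum with an unrestricted primary node. Put
$$\phi_N(\varepsilon)=\min\Big\{\frac1\varepsilon,\ \sqrt{\frac{\log(N/\varepsilon)}\varepsilon}\Big\}.$$

**Theorem 1.** There are $c,C,\varepsilon_0>0$, depending only on $\lambda,p,b,w_0,w_1$, such that
$$c\,\phi_N(\varepsilon)\le\Delta^*(N,\varepsilon)\le C\,\phi_N(\varepsilon)$$
for all $0<\varepsilon\le\varepsilon_0$ and all $N$ that satisfy (1). If $N\ge\varepsilon^{-8}$, the same bounds hold for $\Delta^\circ(N,\varepsilon)$.

*Proof.* By Lemma 1 it suffices to bound $\bar Q$. If $N<\varepsilon^{-8}$, then $\log(N/\varepsilon)\le9\log(1/\varepsilon)$, and Proposition 1 gives the lower bound. Otherwise $\log(N/\varepsilon)\le\frac98\log N$, and Proposition 2(a) gives it, also for an unrestricted primary node.

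Proposition 3 gives the upper bound $C/\varepsilon$. This is enough when $\ell>1/\varepsilon$, since then $\phi_N(\varepsilon)\ge c/\varepsilon$. When $\ell\le1/\varepsilon$, Proposition 4 gives the other term of the minimum. ∎

**Theorem 2.** Let $\varepsilon\to0$, with $N=N(\varepsilon)$ satisfying (1).

(a) If $\varepsilon\log N\to\infty$, then both $\Delta^*$ and $\Delta^\circ$ equal
$$(1+o(1))\,\frac{2-\lambda-p}{2p\,\varepsilon},$$
and a schedule that ignores the readings attains this value.

(b) If $\varepsilon\log N\to0$, then $\Delta^*=o(1/\varepsilon)$. In contrast, every $\varepsilon$-efficient scheme that has a persistent primary node and ignores the readings has $\Delta\ge c/\varepsilon$.

*Proof.* In (a) we have $p_N\to0$, so Propositions 2(b) and 3 match. Lemma 1 converts their common value $\sigma^2/(2p\varepsilon)$ into the stated age. Part (b) follows from Theorem 1, Proposition 1 and Lemma 1. ∎

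The constant in (a) does not depend on $w_0$ or $w_1$. No fixed improvement of the sensors changes it, as long as both error probabilities stay positive.

### B. Maximum throughput under an age constraint

Let $R_{\max}$ be the supremum of $R$ subject to $\Delta\le\Delta_{\max}$, with a persistent primary node.

**Corollary 1.** For $\Delta_{\max}$ above a constant, uniformly over all $N$ that satisfy (1),
$$R^*-R_{\max}=\Theta\Big(\min\Big\{\frac1{\Delta_{\max}},\ \frac{\log(N\Delta_{\max})}{\Delta_{\max}^2}\Big\}\Big).$$

*Proof.* Let $\varepsilon_1$ be the displayed minimum. Then $\Delta_{\max}^{-2}\le\varepsilon_1\le\Delta_{\max}^{-1}$, and checking its two cases gives
$$\Delta_{\max}\le\phi_N(\varepsilon_1)\le\sqrt2\,\Delta_{\max}.$$
Moreover, $\phi_N(k\varepsilon)\le\phi_N(\varepsilon)/\sqrt k$ for $k\ge1$ and $k\varepsilon<1$. For a large constant $k$, Theorem 1 therefore gives
$$\Delta^*(N,k\varepsilon_1)<\Delta_{\max}<\Delta^*(N,\varepsilon_1/k).$$
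Hence $\varepsilon_1/k\le R^*-R_{\max}\le k\varepsilon_1$. ∎

## VI. Conclusion

For mutually hidden secondary nodes with full spatial reuse, a common clock and noisy sensing, we determined the order of both age–throughput optima near the maximum throughput, uniformly in $N$ and for a persistent primary node. A clock alone raises the per-node throughput from $O(1/N)$ to within $O(1/\Delta_{\max})$ of its supremum. Sensing improves the order of this gap only when the age budget is much larger than $\log N$.

Two questions remain open. We obtained the leading constant only when $\varepsilon\log N\to\infty$. For $N<\varepsilon^{-8}$, our lower bound assumes a persistent primary node, and one that idles in order to signal may do better.

## References

[1] A. Kosta, N. Pappas, A. Ephremides, and V. Angelakis, "Age of information and throughput in a shared access network with heterogeneous traffic," arXiv:1806.08776, 2018.

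[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] Z. Chen, N. Pappas, M. Kountouris, and V. Angelakis, "On the performance of delay aware shared access with priorities," arXiv:1603.08885, 2016.

[4] Q. Wang, H. Chen, Y. Gu, Y. Li, and B. Vucetic, "Minimizing the age of information of cognitive radio-based IoT systems under a collision constraint," arXiv:2001.02482, 2020.

[5] H. Nam, V. Tripathi, and D. J. Love, "Using age of information for throughput optimal spectrum sharing," arXiv:2509.18465, 2025.

[6] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[7] J. Kim and R. S. Randhawa, "The value of dynamic pricing in large queueing systems," *Operations Research*, vol. 66, 2018.

[8] T. Qu and S. M. Varma, "Efficiency-reward trade-off in queues with dynamic arrivals," arXiv:2602.00351, 2026.

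[9] P. Gács and J. Körner, "Common information is far less than mutual information," *Problems of Control and Information Theory*, vol. 2, 1973.

[10] E. Mossel and R. O'Donnell, "Coin flipping from a cosmic source: On error correction of truly random bits," *Random Structures & Algorithms*, vol. 26, 2005.

[11] K. Efremenko, G. Kol, and R. R. Saxena, "Noisy beeps," in *Proc. ACM PODC*, 2020.

[12] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[13] M. H. Miller and D. Orr, "A model of the demand for money by firms," *Quarterly Journal of Economics*, vol. 80, 1966.

[14] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.
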